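\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Rb}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Hybrid-Sliding: Double Asynchronous Risk Minimization in Which\\ Each Delay Multiplies Only the Complexity of the Slow Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid-DCA trains a regularized linear model on a cluster of multi-core nodes without waiting for every node in every round. Its round bound is linear in the condition number, rests on an assumption about the iterates, and does not distinguish slow nodes from fast ones. In this paper we keep its communication pattern and replace its update rules. Suppose that worker $k$ is served at least once in every $\Gamma_k$ rounds. Let $N_k$ be the least $m$ for which the $m$th eigenvalue of the scaled covariance of the data on workers \emph{at least as slow as $k$} is at most $m^2$. We prove that $\max_k\Gamma_kN_k$ rounds suffice, up to logarithmic factors, to reach any prescribed duality gap. The guarantee is deterministic. It holds for all smooth or Lipschitz convex losses, all strongly convex regularizers and all partitions of the data. The index $N_k$ is the conjugate gradient bound for the slow data alone. It is at most one plus the smallest of the square root of their condition number, the cube root of their scaled trace, and their rank. Thus the savings of gradient sliding and those of spectral decay can be had at the same time, for any number of speeds. We also show that the product $\Gamma_kN_k$ cannot be improved by support-respecting protocols.
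\end{abstract}

\noindent\textbf{Keywords:} dual coordinate methods, asynchronous distributed optimization, gradient sliding, cutting planes

\section{Introduction}

When a training set is spread over a cluster, much of the training time is spent waiting for messages, especially those of the slowest nodes. We study this cost for the regularized risk minimization (RRM) problem
\begin{equation}
\min_{w\in\Rb^d}P(w):=f(w)+\lambda g(w),\qquad f(w):=\frac1n\sum_{i=1}^n\phi_i(x_i^\top w).
\end{equation}
The losses $\phi_i:\Rb\to\Rb$ are convex. The regularizer $g$ is proper, closed and $1$-strongly convex, as are $\frac12\norm{w}^2$ and the elastic net. With $X=[x_1,\dots,x_n]$, the dual problem is
\begin{equation}
\max_{\alpha\in\Rb^n}D(\alpha):=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\lambda g^*\Big(\frac{X\alpha}{\lambda n}\Big),
\qquad w(\alpha):=\nabla g^*\Big(\frac{X\alpha}{\lambda n}\Big).
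\end{equation}
The goal is to make the duality gap $P(w(\alpha))-D(\alpha)$ at most $\epsilon$.

Pal, Xu, Yang, Rajasekaran and Bi \cite{pal} introduced Hybrid-DCA for $K$ workers with $R$ cores each. The cores of a worker update shared memory without locks. In each round a master merges messages from $S$ of the workers, and it hears from every worker within $\Gamma$ rounds. For $(1/\mu)$-smooth losses, put $\kappa=\norm{X}^2/(\lambda\mu n)$. Their main theorem, for the $\ell_2$ regularizer, gives $C_1\log(C_1/\epsilon)$ rounds with $C_1$ at least of order $\kappa$. For Lipschitz losses they obtain $O(1/\epsilon)$ rounds. The analysis uses five assumptions, the last of which restricts how quickly the updates may shrink.

Two ways of improving on such a bound are known. Gradient sliding \cite{lanouyang,ivanova} consults each part of the objective a number of times proportional to the square root of that part's condition number, so a slow worker can be consulted rarely. Conjugate gradients and related methods \cite{axelsson,liu,kos} exploit the decay of the eigenvalues, but every step involves all the data. Can a slow worker be consulted only as often as conjugate gradients would need on its own data, even when the loss is not quadratic?

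We show that it can. Let $\mathcal I_k$ index the examples of worker $k$, let $\Gamma_k$ be its delay bound, and let $\Gamma=\max_k\Gamma_k$. Write $\eig_m$ for the $m$th largest eigenvalue, with $\eig_m=0$ for $m>d$. Define
\begin{gather}
C_k=\frac1{\lambda\mu n}\sum_{i\in\mathcal I_k}x_ix_i^\top,\qquad
N(C)=\min\{m\ge1:\eig_m(C)\le m^2\},\nonumber\\
N_k=N\Big(\sum_{l:\,\Gamma_l\ge\Gamma_k}C_l\Big),\qquad T_*=\max_k\Gamma_kN_k.\label{eq:T}
\end{gather}
The index $N$ is monotone in the semidefinite order. Its definition and the inequality $\eig_m(C)\le\tr C/m$ give
\begin{equation}\label{eq:N}
N(C)\le1+\min_{r\ge0}\big(r+\sqrt{\eig_{r+1}(C)}\big),\qquad
N(C)\le1+\min\big\{\norm C^{1/2},\,(\tr C)^{1/3},\,\rank C\big\}.
\end{equation}

Our contributions are 1) a deterministic protocol, \emph{Hybrid-Sliding}, which uses the bounded barrier of Hybrid-DCA and messages of $d+1$ numbers; 2) a proof that it needs $\tilde O(T_*)$ rounds for smooth losses, and the same bound with $\mu=\epsilon/L^2$ for $L$-Lipschitz losses, using none of the five assumptions of \cite{pal}; and 3) a lower bound of order $\Gamma_kN_k$ for a class of protocols that includes both methods. Here $\tilde O$ hides logarithmic factors. The upper bounds concern the new protocol and not the original Hybrid-DCA iteration. They count rounds. The master's computation, which consists of solving convex programs exactly, is not counted.

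\section{Related Work}

\textbf{Sequential Algorithms.} Stochastic dual coordinate ascent and its duality gap were analyzed in \cite{sdca}. On quadratics, the first expression in \eqref{eq:N} describes the behavior of conjugate gradients \cite{axelsson}. Liu et al.\ \cite{liu} give an adaptive method with this complexity, and extensions to functions with Lipschitz Hessians. Karmarkar, O'Carroll and Sidford \cite{kos} obtain Schatten-norm bounds, including the cube-root exponent, for composite bilinear games. Their method keeps the primal and dual vectors in one place and multiplies by the whole matrix. Jin et al.\ \cite{jin} trade full gradients for reusable samples. In a cluster this means sending raw examples to the master. That can be advantageous when $K$ is large, but it does not adapt to the spectrum, and its guarantee is incomparable with ours.

\textbf{Distributed Algorithms.} DisDCA \cite{yang}, CoCoA \cite{jaggi} and CoCoA+ \cite{ma} synchronize all workers in every round. So does accelerated CoCoA+ \cite{acc}, which improves the dual rate for Lipschitz losses to $O(1/t^2)$. Arjevani and Shamir \cite{as} prove square-root lower bounds when only the condition number is prescribed. Huo and Huang \cite{huo} and Mishchenko, Iutzeler and Malick \cite{mim} tolerate stragglers at unaccelerated rates. Statistical preconditioning \cite{spag} saves rounds when the workers hold similar data, which we do not assume.

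\textbf{Parallel Algorithms.} Hybrid-DCA inherits its conditions on the delays between cores from PASSCoDe \cite{hsieh}. Cheung, Cole and Tao \cite{cct} determine how much overlap asynchronous coordinate descent can tolerate. In our worker no core reads what another core writes, so no such condition arises.

\textbf{Other Methods That Separate Oracle Costs.} The closest results are of two kinds. Accelerated gradient sliding \cite{lanouyang,ivanova} charges each smooth summand according to its largest curvature. Dong et al.\ \cite{dong} minimize a sum of nonsmooth functions at a cost governed by their dimensions, and Ghadiri et al.\ \cite{ghadiri} develop a weighted version for distributed computation. Our bound applies to summands that have both a few very stiff directions and a high-dimensional smooth remainder, with neither part known in advance. Cutting planes and acceleration have also been combined in \cite{bubecklee} and, for a given low-dimensional block, in \cite{gladin,fomin}.

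We borrow the nested loops from sliding, and the averaging of model minimizers from accelerated bundle methods \cite{lan}. The geometric-mean construction in Lemma~\ref{lem:stable} adapts the analysis of the inscribed ellipsoid method \cite{tke}. Combining a volumetric term with a small logarithmic barrier is an idea from \cite{va}. The new ingredient is a single potential, shared by all speeds, in which each speed has an ellipsoid constrained by \emph{differences} of nearby gradients. Because the potential is shared, the fast workers do not pay again for their stiff directions each time a slow worker reports.

\section{Algorithm}

In each round the master \emph{serves} $S$ workers: it takes one message from each and sends each a reply. A worker composes its next message after receiving the reply. The served sets may be chosen by an adversary, subject to the following condition.

\begin{assumption}[Bounded delay]\label{as:delay}
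Worker $k$ is served at least once in any $\Gamma_k$ consecutive rounds.
\end{assumption}

Hybrid-DCA enforces this with all $\Gamma_k$ equal to $\Gamma$. As there, the master knows the delay bounds. It also knows $\lambda$, $g$, a number $\bar\kappa\ge\max\{1,\kappa\}$, and a starting point whose primal suboptimality is at most a known $\Delta_0$. The values $\bar\kappa$ and $\Delta_0$ enter the bounds only through logarithms. Until Theorem~\ref{thm:lip}, the losses are $(1/\mu)$-smooth.

\subsection{Updates by the cores of a worker}

A reply is either empty or a \emph{request} $w\in\Rb^d$. An empty reply is answered by an empty message. A request is answered by one pass of dual coordinate maximization. The set $\mathcal I_k$ is divided into parts $\mathcal I_{k,r}$, one for each core.

\medskip\noindent\textbf{Algorithm 1: worker $k$, on request $w$.}
\begin{enumerate}\itemsep0pt
\item Set $h\gets0$ and $v\gets0$.
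\item On cores $r=1,\dots,R$ in parallel, for each $i\in\mathcal I_{k,r}$: set $\alpha_i\gets\argmax_a\{-\phi_i^*(-a)-a\,x_i^\top w\}$, then atomically add $\phi_i(x_i^\top w)/n$ to $h$ and $\alpha_ix_i/n$ to $v$.
\item When all cores have finished, send $(h,v)$.
\end{enumerate}
Since $\alpha_i=-\phi_i'(x_i^\top w)$, the pair $(h,-v)$ is the value and gradient at $w$ of the worker's share of $f$. It does not depend on how the additions interleave.

\subsection{Merging the updates at the master}

\textbf{Classes.} Let $J=1+\lceil\log_2\Gamma\rceil$. For $j=1,\dots,J$, class $j$ consists of the workers with $\lceil\log_2\Gamma_k\rceil=J-j$, so class 1 is the slowest. Let $f_j$ be the share of $f$ held by class $j$, and let $H_j$ be the sum of its matrices $C_k$. Both are zero for an empty class. Given a parameter $T\ge\Gamma$, set
\begin{equation}\label{eq:budget}
m_0=1,\qquad m_j=2^j\lceil2^{1-J}T\rceil\quad(1\le j\le J),\qquad\theta_j=1-\exp(-2/m_j)\quad(0\le j\le J).
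\end{equation}
To \emph{query} a class, the master sends the same request to each of its workers and collects the answers. All other replies in the meantime are empty.

\textbf{Stages.} A stage starts from a point $w_0$ with $P(w_0)-\min P\le\Delta$, and its purpose is to halve $\Delta$. Within the stage we use the variable $u$ given by $w=w_0+\sqrt{8\Delta/\lambda}\,u$, and put
\[
F_0(u)=\frac{\lambda g(w)-P(w_0)}\Delta,\qquad F_j(u)=\frac{f_j(w)}\Delta\quad(j\ge1),\qquad F=\sum_{j=0}^JF_j.
\]
Let $u^*$ minimize $F$, and let $F^*=F(u^*)$. Strong convexity of $P$ and smoothness of the losses give
\begin{gather}
F(0)=0,\qquad-1\le F^*\le0,\qquad\norm{u^*}^2\le\tfrac14,\label{eq:norm}\\
F_j(u+v)\le F_j(u)+\nabla F_j(u)^\top v+4v^\top H_jv\qquad(j\ge1).\label{eq:smooth}
\end{gather}
We use the constants
\begin{equation}\label{eq:const}
\Lambda=\log(16J\bar\kappa),\quad\tau=\frac1{16J},\quad\omega=\frac\tau{16\Lambda},\quad
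\zeta=\frac\omega{(5000\Lambda J^2)^2},\quad\eta=\frac\zeta{32\Lambda J^2},
\end{equation}
and write $\omega_j=\omega/m_j$, $\zeta_j=\zeta/m_j$ and $\eta_j=\eta/m_j$. Slower classes thus carry larger weights.

\textbf{The potential.} A \emph{state} is a tuple $p=(u,t,B_1,\dots,B_J)$, where $t=(t_0,\dots,t_J)\in\Rb^{J+1}$ and each $B_j$ is a symmetric positive definite $d\times d$ matrix. The master maintains a convex function $\Psi$ of the state, equal to $+\infty$ where a constraint is violated. At the start of a stage it queries every class at $u=0$ and sets
\begin{equation}\label{eq:psi}
\Psi(p)=\sum_{j=0}^Jt_j+\frac12\norm u^2+\sum_{j=1}^JE_j(B_j),\qquad
E_j(B)=\frac{\tr B^2-d\omega_j}2-\frac{\omega_j}2\log\det\frac{B^2}{\omega_j},
\end{equation}
subject to
\[
\sum_{j=0}^Jt_j\ge-1,\qquad t_0\ge F_0(u),\qquad t_j\ge F_j(0)+\nabla F_j(0)^\top u\quad(j\ge1).
\]
Each $E_j$ is convex and nonnegative. During the stage the master only adds convex constraints and nonnegative convex terms. The added terms use the function
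\[
\chi(s)=\max\Big\{0,\log\frac{\bar\kappa}{s+\tau}\Big\}\in[0,\Lambda]\qquad(s\ge0).
\]
A \emph{center} is a minimizer of the current $\Psi$, and $\Phi=\min\Psi$. The value $\Phi$ is at least $-1$ and never decreases.

\medskip\noindent\textbf{Algorithm 2: master, one stage.} Initialize $\Psi$, compute $(\bar u,\bar t)=\textsc{Block}(0,0)$, and output the point $u=\theta_0\bar u$. The function $\Psi$ is global, and $z$ is passed by value.

\smallskip\noindent$\textsc{Block}(j,z)$, for $0\le j\le J$:
\begin{enumerate}\itemsep0pt
\item If $j=J$, return the $(u,t)$ part of a center.
\item Let $b=m_{j+1}/m_j$. For $i=1,\dots,b$, set $(u^i,t^i)\gets\textsc{Step}(j+1,z)$ and then $z\gets z+\theta_{j+1}(u^i-z)$.
\item Return $\theta_j^{-1}\sum_{i=1}^b\theta_{j+1}(1-\theta_{j+1})^{b-i}(u^i,t^i)$.
\end{enumerate}
$\textsc{Step}(j,z)$, for $1\le j\le J$: define
\[
\psi(u)=\frac{F_j(z+\theta_j(u-z))-(1-\theta_j)F_j(z)}{\theta_j},
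\]
and repeat the following \emph{attempt} until it returns.
\begin{enumerate}\itemsep0pt
\item Let $u^\circ$ be the $u$ part of a center, and let $\ell$ be the affine tangent of $\psi$ at $u^\circ$. Add to $\Psi$ the constraint $t_j\ge\ell(u)$ and the term $\eta_j\chi(t_j-\ell(u))$.
\item Set $(\bar u,\bar t)\gets\textsc{Block}(j,z)$.
\item Let $\ell'$ be the tangent of $\psi$ at $\bar u$. If $\psi(\bar u)\le\bar t_j+\tau$, return $(\bar u,\bar t)$.
\item Otherwise the attempt \emph{fails}. Put $q=\nabla\ell'-\nabla\ell$ and $\beta=q^\top(\bar u-u^\circ)$. Add the constraint $t_j\ge\ell'(u)$ and the \emph{pair constraint}
\begin{equation}\label{eq:pair}
\norm{B_jq}\le\sqrt{aa'},\qquad a=t_j-\frac{2\ell(u)+\ell'(u)}3+\beta,\quad a'=t_j-\frac{\ell(u)+2\ell'(u)}3+\beta.
\end{equation}
\end{enumerate}
An attempt queries class $j$ at most three times. We will see that $\beta>0$. Hence $a$ and $a'$ are affine functions of the state that are positive on the feasible set, and \eqref{eq:pair} is a convex constraint.

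\medskip\noindent\textbf{Example:} Take $K=3$, $S=2$, $\Gamma_1=\Gamma_2=2$ and $\Gamma_3=64$. Then $J=7$. Worker 3 forms class 1, and the other two form class 6. Each attempt of class 1 contains 32 steps of class 6, and more if attempts in between fail. If worker 3 rejects the result, those moves of $z$ are discarded, but everything they added to $\Psi$ is kept. If the data of worker 3 have rank $r$, then $T_*\le\max\{64(r+1),\,2N(C_1+C_2+C_3)\}$. The term due to the straggler does not grow as $\lambda$ decreases.

\section{Convergence Analysis}

We first show that a stage halves $\Delta$ with $\tilde O(m_j)$ queries to class $j$, simultaneously for all $j$. We then convert queries into rounds, and primal accuracy into a duality gap. The proofs are in the appendix.

\subsection{Near optimality of the output of a stage}

Throughout this subsection we suppose that
\begin{equation}\label{eq:enough}
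m_j\ge N(H_j)\qquad(1\le j\le J).
\end{equation}
This will follow from $T\ge T_*$.

\begin{definition}
A pair $(u,t)$ is \emph{$(z,\theta)$-certified for class $i$} if
\[
F_i(z+\theta(u-z))\le(1-\theta)F_i(z)+\theta(t_i+\tau).
\]
\end{definition}

\begin{lemma}\label{lem:avg}
A pair returned by $\textsc{Block}(j,z)$ or $\textsc{Step}(j,z)$ is a convex combination of the $(u,t)$ parts of centers computed during that call. It is $(z,\theta_j)$-certified for every class $i>j$. A pair returned by $\textsc{Step}(j,z)$ is also $(z,\theta_j)$-certified for class $j$.
\end{lemma}

It remains to count failures. The next lemma bounds the potential from above, and it is the only place where the decay of the eigenvalues is used. Let $M_j$ be the number of attempts of class $j$ started so far.

\begin{lemma}\label{lem:upper}
In a failed attempt of class $j$, the function $e=\ell'-\ell$ satisfies
\begin{equation}\label{eq:facts}
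\beta>\bar t_j-\ell(\bar u)+\tau\ge\tau,\qquad|e(u^\circ)|\le\beta,\qquad
(q^\top v)^2\le8\beta\theta_j\,v^\top H_jv\quad\text{for all }v.
\end{equation}
At all times a center exists, and $\Phi\le F^*+\frac3{16}+\eta\Lambda\sum_{j=1}^JM_j/m_j$.
\end{lemma}

While $\Phi$ rises by little, the center hardly moves relative to the ellipsoid of class $j$, whatever the other classes have added.

\begin{lemma}\label{lem:stable}
Let $p$ minimize the current $\Psi$, and let $\Psi(\tilde p)\le\Psi(p)+\zeta_j$. Then
\[
\norm{\tilde u-u}^2\le2\zeta_j,\qquad\tilde B_j^2\succeq\tfrac14B_j^2,\qquad
\norm{B_j^{-1}(\tilde u-u)}\le\delta:=\frac1{200\Lambda J^2}.
\]
\end{lemma}

A failure after so short a move reveals a sharp bend of $F_j$. The pair constraint then forces either the ellipsoid to shrink or the slack $t_j-\ell(u)$ to grow by a large factor. Both alternatives raise the potential.

\begin{lemma}\label{lem:gain}
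From the start of a failed attempt of class $j$ to its end, $\Phi$ increases by more than $\zeta_j$.
\end{lemma}

\begin{lemma}\label{lem:stage}
A stage terminates with $M_j\le(2J/\zeta)m_j=O(J^6\Lambda^3m_j)$ for every $j$. Its output $u$ satisfies $F(u)-F^*\le\frac12$.
\end{lemma}

These lemmas use only convexity, \eqref{eq:norm}, \eqref{eq:smooth}, \eqref{eq:enough}, the bound $\norm{H_j}\le\bar\kappa$, and the fact that $m_j$ divides $m_{j+1}$. They therefore apply to any sum of convex functions with fixed matrix bounds on their curvature. The algorithm never needs the matrices themselves.

\subsection{Convergence of the global solution}

Hybrid-Sliding runs stages with $\Delta=\Delta_0,\Delta_0/2,\dots$ and then sends the last point to all workers. The dual variables computed from that request are its output. The parameter $T$ is found by doubling, so $T_*$ need not be known.

\begin{theorem}\label{thm:smooth}
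Let the losses be convex and $(1/\mu)$-smooth, and let $0<\epsilon\le\Delta_0$. For every schedule satisfying Assumption~\ref{as:delay} and every interleaving of the cores, Hybrid-Sliding finds $\alpha$ with $P(w(\alpha))-D(\alpha)\le\epsilon$ within
\[
O\Big(\max_k\Gamma_kN_k\cdot J^7\Lambda^3\log\frac{2\bar\kappa\Delta_0}\epsilon\Big)
\]
rounds. Here $J=1+\lceil\log_2\Gamma\rceil$, $\Lambda=\log(16J\bar\kappa)$, and the implied constant is absolute.
\end{theorem}

\begin{theorem}\label{thm:lip}
Let the losses be convex and $L$-Lipschitz, and let $0<\epsilon\le\Delta_0$. Define $N_k$ and $\bar\kappa$ with $\mu=\epsilon/L^2$. Applied to smoothed losses, Hybrid-Sliding reaches duality gap $\epsilon$ for the original problem within the bound of Theorem~\ref{thm:smooth}. In particular, suppose that $\norm{x_i}\le1$, and that the workers at least as slow as $k$ hold a fraction $\pi_k$ of the examples, spanning $r_k$ dimensions. Then the number of rounds is
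\[
\tilde O\Big(\max_k\Gamma_k\Big(1+\min\Big\{\Big(\frac{\pi_kL^2}{\lambda\epsilon}\Big)^{1/3},\,r_k\Big\}\Big)\Big).
\]
\end{theorem}

Table~\ref{tab} compares the guarantees in a model case. Ours improves the exponent of sliding. Compared with conjugate gradients, it removes the delay from the term that involves the whole data set, and it allows any smooth convex loss.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method&Losses&Rounds, up to logarithms\\
\midrule
Hybrid-DCA, under its assumptions \cite{pal}&smooth&$\kappa$\\
Acceleration, waiting for all workers&smooth&$\Gamma\kappa^{1/2}$\\
Gradient sliding \cite{lanouyang,ivanova}&smooth&$\Gamma(\pi\kappa)^{1/2}+\kappa^{1/2}$\\
Spectral methods, waiting for all \cite{axelsson,liu}&quadratic&$\Gamma\kappa^{1/(2+s)}$\\
Theorem~\ref{thm:smooth}&smooth&$\Gamma(\pi\kappa)^{1/(2+s)}+\kappa^{1/(2+s)}$\\
\bottomrule
\end{tabular}
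\caption{Workers with delay $\Gamma$ hold a fraction $\pi\ge1/\kappa$ of the data, and the others have constant delay. In both groups the $m$th eigenvalue of the data covariance is of order $m^{-s}$, with $s>0$.}\label{tab}
\end{table}

We always have $T_*\le\Gamma(1+\sqrt\kappa)$. The bound of \cite{pal} has no leading factor $\Gamma$, so it can be smaller than $T_*$ when $\Gamma$ is large compared with $\sqrt\kappa$. Theorem~\ref{thm:lower} below shows that Hybrid-DCA cannot satisfy such a bound under Assumption~\ref{as:delay} alone.

\section{Communication Cost Analysis}

A round consists of $2S$ transmissions, each of at most $d+1$ numbers. Worker $k$ receives only $\tilde O(T_*/\Gamma_k)$ requests and makes one pass over its data for each. For fixed $T$, the sequence of requests does not depend on the schedule. A late answer therefore costs time but does not change the result.

For the lower bound we take $g=\frac12\norm{\cdot}^2$ and use a model in the spirit of \cite{as}. Each party has a set of \emph{visible} features, initially empty. Receiving a vector makes its support visible. A worker may also make the support of its own example $x_i$ visible, provided that this support meets its visible set or that $0$ does not minimize $\phi_i$. A protocol is \emph{support-respecting} if every vector sent is supported on features visible to the sender, and the primal output is supported on features visible to some party. Local computation is unlimited.

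Hybrid-DCA and CoCoA+, started at zero, are support-respecting. Indeed, a dual coordinate stays at zero while its example has zero margin and its loss is minimized at zero. Hybrid-Sliding started at zero is also support-respecting, because the $u$ part of a center is unique and $\Psi$ is invariant under sign changes of invisible features. Protocols that upload arbitrary examples are not in this class.

\begin{theorem}\label{thm:lower}
Let $k\ne k'$ be workers with $\Gamma_{k'}\le\Gamma_k$, and let $m\ge2$ be even. There is a squared-loss instance with $n=d=m$, $\kappa\le16m^2$ and $T_*\le\max\{\Gamma,\Gamma_k(m+1)\}$ on which no support-respecting protocol reaches duality gap $1/(8m^2)$ before worker $k$ has been served $m/2$ times. The same holds for the absolute loss with gap $\epsilon=1/(4m)$ and $\mu=\epsilon$. If worker $k$ is served only in rounds divisible by $\Gamma_k$, at least $\Gamma_km/2$ rounds are needed.
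\end{theorem}

A spectrum of index $N$ has $N-1$ eigenvalues above $(N-1)^2$, so it dominates the spectrum of these instances whenever $m\le(N-1)/4$. In this sense no better function of the eigenvalues can replace $N$.

\section{Conclusions}

Under the communication pattern of Hybrid-DCA, a delay need only multiply the spectral index of the data that are at least that slow. This holds for general convex losses, and it is optimal up to logarithms in the sense of Theorem~\ref{thm:lower}. Our constants and logarithmic powers are large, the master solves a convex program at every step, and we report no experiments. It remains open whether a cheap merging rule achieves the same bound, and whether the bound can be attained without knowing the $\Gamma_k$.

\appendix
\section{Proof of near optimality of the output of a stage}

\subsection{Proof of Lemma~\ref{lem:avg}}

We use downward induction on $j$. The claim is immediate for $\textsc{Block}(J,z)$. The claim for $\textsc{Block}(j,z)$ implies the claim for $\textsc{Step}(j,z)$, because the test $\psi(\bar u)\le\bar t_j+\tau$ is exactly certification for class $j$.

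Now consider $\textsc{Block}(j,z)$ with $j<J$. Since $(1-\theta_{j+1})^b=1-\theta_j$, the weights in its last line sum to one. Let $z^0=z,z^1,\dots,z^b$ be the successive values of $z$, and let $(\bar u,\bar t)$ be the returned pair. Unrolling the updates gives $z^b=z+\theta_j(\bar u-z)$. For each class $c>j$, the induction hypothesis gives
\[
F_c(z^i)\le(1-\theta_{j+1})F_c(z^{i-1})+\theta_{j+1}(t^i_c+\tau)\qquad(1\le i\le b).
\]
Unrolling these inequalities gives $F_c(z^b)\le(1-\theta_j)F_c(z)+\theta_j(\bar t_c+\tau)$.\qed

\subsection{Proof of Lemma~\ref{lem:upper}}

The function $\psi$ is convex, and $\psi\le F_j$ by convexity of $F_j$. Hence $\ell,\ell'\le\psi\le F_j$. By \eqref{eq:smooth},
\begin{equation}\label{eq:psismooth}
\psi(u+v)\le\psi(u)+\nabla\psi(u)^\top v+4\theta_jv^\top H_jv.
\end{equation}

\emph{Failed attempts.} Tangency gives $e(u^\circ)\le0\le e(\bar u)$. As $\beta=e(\bar u)-e(u^\circ)$, we obtain $|e(u^\circ)|\le\beta$ and
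\[
\beta\ge e(\bar u)=\psi(\bar u)-\ell(\bar u)>\bar t_j-\ell(\bar u)+\tau.
\]
By Lemma~\ref{lem:avg}, $(\bar u,\bar t)$ is an average of centers satisfying $t_j\ge\ell(u)$, so $\bar t_j\ge\ell(\bar u)$.

Apply \eqref{eq:psismooth} at $u^\circ$ with increment $v$, and at $\bar u$ with increment $-v$. Using $\ell'\le\psi$ and $\ell\le\psi$ respectively, we get
\[
e(u^\circ)+q^\top v\le4\theta_jv^\top H_jv,\qquad-e(\bar u)+q^\top v\le4\theta_jv^\top H_jv.
\]
Their sum is $2q^\top v\le\beta+8\theta_jv^\top H_jv$. This holds for every real multiple of $v$, which proves the last part of \eqref{eq:facts}.

\emph{A feasible state.} Take $u=u^*$ and $t_j=F_j(u^*)$ for $0\le j\le J$. Let $B_j^2=\omega_jW_j$, where $W_j$ has the eigenvectors of $H_j$ and eigenvalues $m_j^2/\max\{m_j^2,\eig_i(H_j)\}$. All constraints other than the pair constraints hold, by \eqref{eq:norm} and because all the tangents lie below $F_j$.

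For a pair constraint of class $j$, note that $B_jH_jB_j\preceq\omega_jm_j^2I$ and $\theta_j\le2/m_j$. Taking $v=B_j^2q$ in \eqref{eq:facts} gives $\norm{B_jq}^4\le8\beta\theta_j\omega_jm_j^2\norm{B_jq}^2$. Therefore
\[
\norm{B_jq}^2\le16\omega\beta\le\tau\beta\le\beta^2\le aa',
\]
where the last step uses $a,a'\ge\beta$. So the state is feasible.

\emph{Its cost.} By \eqref{eq:enough}, fewer than $m_j$ eigenvalues of $H_j$ exceed $m_j^2$, and none exceeds $\bar\kappa$. Since $W_j\preceq I$,
\[
E_j(B_j)\le-\tfrac12\omega_j\log\det W_j\le\tfrac12\omega\log\bar\kappa.
\]
These terms sum to at most $J\omega\Lambda/2\le1/16$. Also $\frac12\norm{u^*}^2\le1/8$, and each attempt of class $j$ has added one term of size at most $\eta_j\Lambda$. This proves the bound on $\Phi$.

\emph{Existence of a center.} On a sublevel set of $\Psi$, the vector $u$ and the sum $\sum_jt_j$ are bounded. Each $t_j$ is then bounded below by its initial constraint, and hence is bounded. The terms $E_j$ confine the eigenvalues of each $B_j$ to a compact subset of $(0,\infty)$. Since $\Psi$ is lower semicontinuous, it attains its minimum. Centers exist even without \eqref{eq:enough}, because sufficiently small $B_j$ satisfy all the pair constraints.\qed

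\subsection{Proof of Lemma~\ref{lem:stable}}

Put $h=\tilde u-u$. The function $\Psi-\frac12\norm u^2$ is convex and $p$ minimizes $\Psi$. Thus $\Psi(\tilde p)\ge\Psi(p)+\frac12\norm h^2$, which is the first claim.

Write $\Sigma=B_j^2$ and $\tilde\Sigma=\tilde B_j^2$. For a pair constraint of class $j$, let $a,a'$ be its two affine functions evaluated at $p$. Let $\tilde a,\tilde a'$ be their values at $\tilde p$, and let $\hat a,\hat a'$ be their values at the midpoint. Call a positive definite matrix $\hat\Sigma$ \emph{admissible} if
\[
q^\top\hat\Sigma q\le\hat a\hat a'\ \text{ for all pair constraints of class }j,\qquad
\tr\hat\Sigma\le\tfrac12(\tr\Sigma+\tr\tilde\Sigma)+\tfrac14\norm h^2.
\]
Given such a matrix, take the midpoint of $p$ and $\tilde p$ and replace its $j$th matrix by $\hat\Sigma^{1/2}$. The resulting state $\hat p$ is feasible. At the midpoint, $\frac12\norm u^2$ lies $\frac18\norm h^2$ below the average of its endpoint values, which pays for the extra trace in $E_j$. All other terms are convex. Hence
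\[
\Psi(p)\le\Psi(\hat p)\le\Psi(p)+\frac{\zeta_j}2-\frac{\omega_j}2\log\frac{\det\hat\Sigma}{\sqrt{\det\Sigma\det\tilde\Sigma}},
\]
and every admissible matrix satisfies
\begin{equation}\label{eq:det}
\frac{\det\hat\Sigma}{\sqrt{\det\Sigma\det\tilde\Sigma}}\le\exp(\zeta/\omega).
\end{equation}
Diagonalize simultaneously: $\Sigma=VV^\top$ and $\tilde\Sigma=VZ^2V^\top$, with $V$ invertible and $Z$ positive diagonal. We apply \eqref{eq:det} to two matrices.

\emph{First matrix.} Let $\hat\Sigma=V(\frac{I+Z}2)^2V^\top$, so that $\hat\Sigma\preceq\frac12(\Sigma+\tilde\Sigma)$. The triangle inequality and concavity of the geometric mean give
\[
\sqrt{q^\top\hat\Sigma q}\le\tfrac12\big(\norm{V^\top q}+\norm{ZV^\top q}\big)
\le\tfrac12\big(\sqrt{aa'}+\sqrt{\tilde a\tilde a'}\big)\le\sqrt{\hat a\hat a'}.
\]
So $\hat\Sigma$ is admissible, and \eqref{eq:det} gives $\prod_i(1+Z_{ii})^2/(4Z_{ii})\le\exp(\zeta/\omega)<9/8$. Every factor is at least one, so every factor is below $9/8$. This means $\frac12<Z_{ii}<2$, which proves the second claim.

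\emph{Second matrix.} Let $\hat\Sigma=VZV^\top+hh^\top/288$. The trace condition holds because $Z\preceq\frac12(I+Z^2)$.

Fix a pair constraint. At any feasible state, the slacks $s=t_j-\ell(u)$ and $s'=t_j-\ell'(u)$ are nonnegative, and
\[
a=\frac{2s+s'}3+\beta,\qquad a'=\frac{s+2s'}3+\beta,\qquad a-a'=\frac{\ell'(u)-\ell(u)}3.
\]
In particular $\frac12\le\hat a/\hat a'\le2$. Put $y=(\tilde a-a)/2$ and $y'=(\tilde a'-a')/2$, so that $y-y'=q^\top h/6$. By the Cauchy--Schwarz and arithmetic--geometric mean inequalities,
\begin{align*}
q^\top VZV^\top q&\le\sqrt{a\tilde a\,a'\tilde a'}
=\hat a\hat a'\sqrt{\Big(1-\frac{y^2}{\hat a^2}\Big)\Big(1-\frac{y'^2}{\hat a'^2}\Big)}
\le\hat a\hat a'-\frac{\hat a'}{2\hat a}y^2-\frac{\hat a}{2\hat a'}y'^2\\
&\le\hat a\hat a'-\frac{y^2+y'^2}4\le\hat a\hat a'-\frac{(y-y')^2}8=\hat a\hat a'-\frac{(q^\top h)^2}{288}.
\end{align*}
So $\hat\Sigma$ is admissible. The left side of \eqref{eq:det} now equals $1+h^\top(VZV^\top)^{-1}h/288$. As $Z\preceq2I$, this is at least $1+h^\top\Sigma^{-1}h/576$. Consequently
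\[
\norm{B_j^{-1}h}^2\le576\big(\exp(\zeta/\omega)-1\big)\le625\,\zeta/\omega=\delta^2,
\]
which is the third claim.\qed

\subsection{Proof of Lemma~\ref{lem:gain}}

Let $\Psi^\circ$ be the potential at the start of the attempt, with minimum $\Phi^\circ$, and let $p^\circ$ be the center used in its first line. Let $\Psi^+$, $\Phi^+$ and $p^+$ be the potential, its minimum and a center after the last line. Suppose, for a contradiction, that $\Phi^+\le\Phi^\circ+\zeta_j$.

\emph{The centers stay close.} The potential only increases pointwise. Therefore $p^+$ and every center computed during the attempt have $\Psi^\circ$-value at most $\Phi^\circ+\zeta_j$, and Lemma~\ref{lem:stable} applies to them. Its two norm bounds pass to convex combinations, so by Lemma~\ref{lem:avg} they also hold for $\bar u$. Put $\xi=\norm{B_j^\circ q}$. Then
\begin{equation}\label{eq:close}
\beta=q^\top(\bar u-u^\circ)\le\delta\xi,\qquad|q^\top(u^+-u^\circ)|\le\delta\xi,\qquad\norm{B_j^+q}\ge\xi/2.
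\end{equation}
In particular $\xi>0$. Taking $v=\bar u-u^\circ$ in \eqref{eq:facts} also gives
\begin{equation}\label{eq:betamax}
\beta\le8\bar\kappa\norm{\bar u-u^\circ}^2\le16\bar\kappa\zeta_j\le\bar\kappa/2.
\end{equation}

\emph{The slack stays small.} Write $s(p)=t_j-\ell(u)$ and $G=3\zeta/\eta=96\Lambda J^2$. We claim that $s(p^+)\le G\beta$.

By \eqref{eq:facts} and Lemma~\ref{lem:avg}, some center $p^1$ computed inside the attempt's call of \textsc{Block} satisfies $s(p^1)+\tau<\beta$. It minimizes a potential of the form $\Psi^1=\Omega+\eta_j\chi(s(\cdot))$. Here $\Omega$ collects all the constraints and all the other terms present at that time. It is convex, and $\Psi^\circ\le\Omega\le\Psi^+$. Let $p^2=p^1+\frac2G(p^+-p^1)$. Then
\[
\Omega(p^2)-\Omega(p^1)\le\frac2G\big(\Omega(p^+)-\Omega(p^1)\big)\le\frac2G(\Phi^+-\Phi^\circ)\le\frac23\eta_j.
\]
If $s(p^+)>G\beta$, then $s(p^2)>2\beta$. By \eqref{eq:betamax},
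\[
\chi(s(p^2))\le\log\frac{\bar\kappa}{2\beta}\le\chi(s(p^1))-\log2.
\]
Since $\log2>2/3$, we would have $\Psi^1(p^2)<\Psi^1(p^1)$, which is impossible. This proves the claim.

\emph{The new pair constraint is violated.} By \eqref{eq:facts} and \eqref{eq:close}, $|e(u^+)|\le\beta+\delta\xi\le2\delta\xi$. At $p^+$, both $a$ and $a'$ in the new constraint \eqref{eq:pair} are therefore at most
\[
s(p^+)+|e(u^+)|+\beta\le(G+3)\delta\xi\le\frac{99}{200}\,\xi.
\]
But $\norm{B_j^+q}\ge\xi/2$ by \eqref{eq:close}. This contradicts the feasibility of $p^+$.\qed

\subsection{Proof of Lemma~\ref{lem:stage}}

Consider any moment of the stage. Let $Y_j$ be the number of completed failed attempts of class $j$, and put $M_0=1$ and $\rho=\max_{j\ge1}M_j/m_j$.

There have been at most $(m_j/m_{j-1})M_{j-1}$ calls of $\textsc{Step}(j,\cdot)$. Each contains at most one attempt not counted by $Y_j$. Hence $M_j/m_j\le M_{j-1}/m_{j-1}+Y_j/m_j$, and so
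\[
\rho\le1+\sum_{j=1}^JY_j/m_j.
\]
The attempts of a given class occupy disjoint time intervals, and $\Phi$ is nondecreasing and at least $-1$. Lemmas~\ref{lem:gain} and~\ref{lem:upper} therefore give, for each $j$,
\[
\zeta\,Y_j/m_j\le\Phi+1\le\tfrac54+\eta\Lambda J\rho.
\]
Since $\eta\Lambda J^2/\zeta=1/32$, we obtain $\rho\le1+5J/(4\zeta)+\rho/32$, and thus $\rho\le2J/\zeta$. This holds at every moment, so the stage terminates. By \eqref{eq:const}, $2J/\zeta=O(J^6\Lambda^3)$.

It also follows that $\eta\Lambda J\rho\le1/16$, so $\Phi\le F^*+\frac14$ throughout. Every term of $\Psi$ other than $\sum_jt_j$ is nonnegative. Hence every center satisfies $\sum_jt_j\le F^*+\frac14$, as well as $t_0\ge F_0(u)$. By Lemma~\ref{lem:avg}, the pair $(\bar u,\bar t)$ returned by $\textsc{Block}(0,0)$ satisfies both inequalities, and it is $(0,\theta_0)$-certified for all classes. Add the $J$ certificates to the inequality $F_0(\theta_0\bar u)\le(1-\theta_0)F_0(0)+\theta_0\bar t_0$. Using $F(0)=0$, we get
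\[
F(\theta_0\bar u)\le\theta_0\big(F^*+\tfrac14+J\tau\big).
\]
Therefore $F(\theta_0\bar u)-F^*\le\exp(-2)+\frac5{16}<\frac12$.\qed

\section{Proof of convergence of the global solution}

\subsection{Proof of Theorem~\ref{thm:smooth}}

First suppose that $T\ge T_*$. Note that $T_*\ge\Gamma$.

\emph{The budgets suffice.} Let $k$ have the smallest delay bound in a nonempty class $j$. Then $H_j\preceq\sum_{l:\Gamma_l\ge\Gamma_k}C_l$ and $\Gamma_k>2^{J-j-1}$. Thus
\[
N(H_j)\le N_k\le T/\Gamma_k<2^{j+1-J}T\le m_j.
\]
An empty class has $N(H_j)=1$. So \eqref{eq:enough} holds, and by Lemma~\ref{lem:stage} each stage halves the bound on the primal suboptimality.

\emph{Rounds in a stage.} Worker $k$ receives a request within $\Gamma_k$ rounds, and its answer is taken within $\Gamma_k$ more. A query to class $j$ therefore takes at most $2\cdot2^{J-j}$ rounds. Since $T\ge\Gamma>2^{J-2}$, we have $\lceil2^{1-J}T\rceil\le2^{2-J}T$, and so $2^{J-j}m_j\le4T$. A stage queries class $j$ at most $3M_j+1\le8Jm_j/\zeta$ times. In total it takes at most
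\[
\sum_{j=1}^J\frac{8Jm_j}\zeta\cdot2\cdot2^{J-j}\le\frac{64J^2T}\zeta=O(J^7\Lambda^3T)
\]
rounds. The same estimates show that worker $k$ receives $O(J^6\Lambda^3T/\Gamma_k)$ requests per stage.

\emph{The duality gap.} Let $w$ be the last point, let $\alpha_i=-\phi_i'(x_i^\top w)$, and let $w'=w(\alpha)=\nabla g^*(-\nabla f(w)/\lambda)$. The Fenchel equalities for $\phi_i$ and $g$ give $D(\alpha)=f(w)+\nabla f(w)^\top(w'-w)+\lambda g(w')$. Since $f$ is $\lambda\kappa$-smooth,
\begin{equation}\label{eq:gap}
P(w')-D(\alpha)=f(w')-f(w)-\nabla f(w)^\top(w'-w)\le\frac{\lambda\kappa}2\norm{w'-w}^2.
\end{equation}
The minimizer of $P$ satisfies $w^*=\nabla g^*(-\nabla f(w^*)/\lambda)$, and $\nabla g^*$ is $1$-Lipschitz. So $\norm{w'-w^*}\le\kappa\norm{w-w^*}$. By strong convexity of $P$,
\[
P(w')-D(\alpha)\le\kappa(1+\kappa)^2\big(P(w)-P(w^*)\big)\le4\bar\kappa^3\big(P(w)-P(w^*)\big).
\]
Hence $\lceil\log_2(4\bar\kappa^3\Delta_0/\epsilon)\rceil$ stages suffice. This gives the stated bound with $T$ in place of $T_*$.

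\emph{Unknown $T_*$.} Run the method from the starting point with $T=\Gamma,2\Gamma,4\Gamma,\dots$. Abandon a run as soon as one of its stages has $M_j>2Jm_j/\zeta$ for some $j$. If a run finishes, evaluate the gap by the identity in \eqref{eq:gap}. If the gap is at most $\epsilon$, request $w$ once more, so that the workers hold $\alpha$, and stop. These extra queries take $O(\Gamma)$ rounds. Every run obeys the round bound above for its own $T$, and the first run with $T\ge T_*$ succeeds. The values of $T$ that are tried sum to less than $4T_*$.\qed

\subsection{Proof of Theorem~\ref{thm:lip}}

We use Nesterov's smoothing \cite{nesterov}. Let $\phi_{i,\mu}$ be the function whose conjugate is $\phi_i^*(a)+\mu a^2/2$. It is convex and $(1/\mu)$-smooth. Since $\phi_i^*$ is infinite outside $[-L,L]$,
\[
\phi_i-\epsilon/2=\phi_i-\mu L^2/2\le\phi_{i,\mu}\le\phi_i.
\]
The smoothed objectives thus satisfy $P_\mu\le P\le P_\mu+\epsilon/2$ and $D_\mu\le D$, and the map $w(\alpha)$ is unchanged. The starting point has suboptimality at most $2\Delta_0$ for $P_\mu$. Apply Theorem~\ref{thm:smooth} to the smoothed problem with accuracy $\epsilon/2$. Its output satisfies
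\[
P(w(\alpha))-D(\alpha)\le P_\mu(w(\alpha))-D_\mu(\alpha)+\epsilon/2\le\epsilon.
\]
If $\norm{x_i}\le1$, the matrix defining $N_k$ has trace at most $\pi_kL^2/(\lambda\epsilon)$ and rank $r_k$. The last statement follows from \eqref{eq:N}.\qed

\section{Proof of the communication lower bound}

\subsection{Proof of Theorem~\ref{thm:lower}}

As in \cite{as}, we split a chain between two workers. Let $\mathbf e_i$ be the coordinate vectors of $\Rb^m$. Set $x_1=\mathbf e_1$ and $x_i=\mathbf e_i-\mathbf e_{i-1}$ for $2\le i\le m$, so that $\norm X^2\le4$. Give the even examples to worker $k$, the odd ones to worker $k'$, and none to the others. Then $N_l=1$ if $\Gamma_l>\Gamma_k$, and $N_l\le m+1$ otherwise. This gives the bound on $T_*$. Let $\phi_1(y)=\varphi(y-1)$ and $\phi_i=\varphi$ for $i\ge2$, where $\varphi(y)=y^2/2$ or $\varphi(y)=|y|$.

The features visible to at least one party always form an initial segment $\{1,\dots,r\}$, and only example $r+1$ can extend it. Feature $2i$ thus appears first at worker $k$, which must already see feature $2i-1$. Worker $k$ has no other example containing feature $2i-1$, so it must have received that feature in a reply. This reply comes after the first appearance of feature $2i-1$ and before the first appearance of feature $2i$. These time intervals are disjoint for different $i$. Hence, until worker $k$ has been served $m/2$ times, every permitted output has $w_m=0$.

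If $w_m=0$, the $m$ residuals $w_1-1,\,w_2-w_1,\dots,\,w_m-w_{m-1}$ sum to $-1$. At the all-ones vector $\mathbf 1$ they all vanish.

For the squared loss take $\lambda=1/(2m^3)$, so that $\kappa\le8m^2$. Then $w_m=0$ implies $P(w)\ge1/(2m^2)$, whereas $P(\mathbf 1)=1/(4m^2)$.

For the absolute loss take $\lambda=1/m^2$, so that $\kappa\le16m^2$ when $\mu=1/(4m)$. Then $w_m=0$ implies $P(w)\ge1/m$, whereas $P(\mathbf 1)=1/(2m)$.

In both cases the primal suboptimality is at least twice the target. By weak duality, so is the duality gap.\qed

\end{document}
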